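# Markovian Network Interdiction and Evaders with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Unreactive Markovian Evader interdiction problem (UME), sensors are placed against a weighted collection of Markov chains. We ask how many such chains are needed to imitate one evader with unlimited memory, meaning that they give the same probability of capture for every placement of perfect sensors. Suppose that there are $n$ sensor sites, that the evader visits at most $\ell$ of them, and that the chains may move between any two sites. For fixed $\ell\ge3$, exact imitation takes $\Theta(n^{\ell-2})$ chains in the worst case. Any fixed relative error can be achieved with $O(n^{(\ell-3)/(\ell-2)})$ chains, and this exponent is optimal for fixed errors up to $1/(200\ell)$. At such errors a bounded number of chains suffices for $\ell=3$, while $\ell=4$ takes $\Theta(\sqrt n)$. When $\ell$ is about $\log_2 n$, a small constant absolute error takes $\Theta(n)$ chains. For fixed $\ell\geq5$, a gap smaller than a logarithmic factor remains between our bounds on approximate imitation.

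**Keywords:** Network Interdiction, Markovian Evader, Mixture of Markov Chains, Coverage Function, Graph Coloring

## 1. Introduction

In network interdiction one places sensors on a network in order to detect "evaders" who travel through it. The UME model of Gutfraind, Hagberg and Pan [9] describes each evader by a Markov chain that does not react to the sensors. The description is compact, and it gives the probability of capture in closed form.

Real travelers have memory. Consider a courier who collects a parcel in a village and delivers it through several large interchanges. His exit from each interchange depends on where the parcel came from, and a Markov chain would have forgotten this on entering. The model compensates by allowing several evaders, each representing one scenario. One evader for every possible route is always enough, but then the Markov structure contributes nothing. How many evaders are really needed?

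To state the question, let $V$ be a set of $n$ "sites" where sensors can be placed, and let $t\notin V$ be the target. A *route* is a subset of $V$, namely the sites visited on the way to $t$. A *traffic pattern* is an arbitrary probability distribution $\mu$ on routes. It has *length* $\ell$ if its routes have at most $\ell$ sites. Sensors are perfect, so a placement $Q\subseteq V$ captures the traveler with probability

$$J_\mu(Q)=\sum_{R:\,R\cap Q\ne\emptyset}\mu(R). \tag{1}$$

An *evader* is a Markov chain on $V\cup\{t\}$, with source distribution $\mathbf a$ and transition matrix $\mathbf M$, that reaches $t$ with probability 1 and stops there. He may start at $t$, revisit sites and move between any two sites. Extra nodes without sensors would add nothing, because a Markov chain observed only on $V\cup\{t\}$ is again a Markov chain.

Given $k$ evaders with probabilities $w^{(1)},\dots,w^{(k)}$, choose one at random and let $W$ be the set of sites that he visits. The UME objective is

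$$\langle J\rangle(Q)=\sum_i w^{(i)}J^{(i)}(Q)=\Pr[W\cap Q\neq\emptyset]. \tag{2}$$

The evaders *imitate* $\mu$ with *relative error* $\varepsilon$ if $|\langle J\rangle(Q)-J_\mu(Q)|\le\varepsilon J_\mu(Q)$ for all $Q$. They imitate it with *absolute error* $\varepsilon$ if the difference is always at most $\varepsilon$, which is a weaker requirement. Either way the imitation can stand in for $\mu$ at every budget and for all sensor costs.

The question grows out of the proof by Gutfraind and Ahmadizadeh [8] that UME is NP-hard with 2 evaders. Their routes are the edges of a planar graph. They write the four colors as strings of two bits and let each bit define an evader. In general this device uses $\lceil\log_2\chi\rceil$ evaders for a graph of chromatic number $\chi$, which is the number of bipartite graphs needed to cover it [10]. The argument is specific to routes with two sites. Later work settled the complexity of the 1-evader case [11], but to our knowledge the number of evaders needed for longer routes has not been studied.

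The closest general results concern sparsification. Eq. (1) is a coverage function. It can be approximated by $O(n/\varepsilon^2)$ sampled routes in absolute error, and by a nearly linear number of routes in relative error [12]. Using one evader per route, these results give about $n$ evaders. The number of bits needed to describe such functions is studied in [4]. Counting bits does not answer our question, since a single evader already has about $n^2$ parameters. A question of similar form, about mixtures of logit choice models, is answered in [5].

The table gives our worst-case bounds on the number of evaders. Here $\ell$ and $0<\varepsilon\le1/(200\ell)$ are fixed, and $\alpha=(\ell-3)/(\ell-2)$.

| Length | Exact imitation | Error $\varepsilon$ (relative or absolute) |
|---|---|---|
| $3$ | $\Theta(n)$ | $O(1)$ |
| $4$ | $\Theta(n^2)$ | $\Theta(\sqrt n)$ |
| $\ell\ge5$ | $\Theta(n^{\ell-2})$ | between $\Omega((n/\log n)^{\alpha})$ and $O(n^{\alpha})$ |

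The last column is the main result (Theorems 2 and 3). At every fixed length it improves on sparsification by a power of $n$, and that power is the best possible. Theorem 4 shows that at logarithmic length and a small constant absolute error, sampling cannot be improved by more than a constant factor.

## 2. Exact imitation takes $\Theta(n^{\ell-2})$ evaders

Call a family of routes *Markovian* if every probability distribution on it is the distribution of the route of a single evader who moves on an acyclic graph. A pattern whose routes can be divided into $k$ Markovian families is imitated exactly by $k$ evaders. All our upper bounds use the following families.

**Lemma 1.** *Let $X,U,Y$ be disjoint sets of sites.*

*(a) A family with one route is Markovian. So is a union of Markovian families that use pairwise disjoint sets of sites.*

*(b) If $\mathcal F$ is Markovian and no route of $\mathcal F$ meets $C$, then $\{R\cup C:R\in\mathcal F\}$ is Markovian.*

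*(c) The family of subsets of $X\cup Y$ with at most one site in $X$ and at most one in $Y$ is Markovian.*

*(d) A family of triples $\{x,u,y\}$ with $x\in X$, $u\in U$, $y\in Y$ is Markovian if no two triples share their site in $U$.*

*Proof.* For (a), a single route is followed in a fixed order. In a union the source distribution selects the subfamily, and the transition matrices do not interfere. For (b), run through $C$ and then jump according to the old source distribution. For (c), start at the first site of the route, putting $X$ before $Y$, or at $t$ if the route is empty. From $x\in X$ move with the appropriate conditional probabilities, and from $Y$ move to $t$. For (d), move along $x\to u\to y\to t$, choosing $u$ by its conditional probability given $x$. The site $u$ determines $y$. ∎

**Theorem 1.** *Fix $\ell\ge3$. Every pattern of length $\ell$ is imitated exactly by $O(n^{\ell-2})$ evaders. Some pattern of length $\ell$ needs $\Omega(n^{\ell-2})$ evaders, even if they only have to agree with it on which placements capture with probability 1.*

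*Proof.* Let $T(n)$ be the least number of Markovian families that cover all routes with at most $\ell$ sites. Split $V$ into halves $X$ and $Y$. A route that meets both halves can be written as $C\cup\{x,y\}$ with $x\in X\setminus C$, $y\in Y\setminus C$ and $|C|\le\ell-2$. For each $C$ these routes form a Markovian family by Lemma 1(b,c). By Lemma 1(a), the routes inside $X$ and those inside $Y$ can share evaders. Hence

$$T(n)\le T(\lceil n/2\rceil)+\sum_{j\le\ell-2}\binom nj,\qquad T(1)=1,$$

and so $T(n)=O(n^{\ell-2})$.

For the lower bound, let $\mu$ be uniform on a nonempty family of $\ell$-sets. An $\ell$-set $R$ is in the family exactly when $J_\mu(V\setminus R)<1$, so the placements with certain capture determine the family. For $k$ evaders of positive weight, these placements depend only on which entries of the source distributions and transition matrices are zero. That is $k(n+1)^2$ bits, so some family needs $k(n+1)^2\ge\binom n\ell-1$. ∎

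## 3. Approximate imitation is possible with $O(n^{(\ell-3)/(\ell-2)})$ evaders

The proof gives every route a "private" site that identifies it. By Lemma 1(d), an evader standing on a private site can know the site before it and the site after it, which settles length 3. Longer routes are either separated from one another or grouped around a common site.

Lemma 2 is the sparsification tool. Its proof follows Bansal, Svensson and Trevisan [2], who treat hypergraph cuts and build on [3, 7]. We include it because we need a version for coverage.

A *weighting* $\nu$ assigns nonnegative weights to nonempty routes, and $J_\nu$ is defined by Eq. (1). The *load* of a site is $p_v=J_\nu(\{v\})$. If routes have at most $\ell$ sites, then

$$\sum_{v\in Q}p_v\le \ell\,J_\nu(Q). \tag{3}$$

**Lemma 2.** *For $\ell\ge2$ and $0<\delta\le1$ there is an integer $D=D(\ell,\delta)$ with the following property. Let $\nu$ be a weighting of length $\ell$ with all loads at most $b$. Then there is a weighting $\nu'$, using only routes of $\nu$, in which every site lies on at most $2D$ routes and*

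$$|J_{\nu'}(Q)-J_\nu(Q)|\le\delta b|Q|\quad\text{for all }Q.$$

*Proof.* Take a multiset of routes of length $\ell$ in which each site lies on at most $d$ routes, and put $\Delta=\ell d\ge2$. We first find signs $s_R=\pm1$ such that

$$\Big|\sum_{R\cap Q\ne\emptyset}s_R\Big|\le\sqrt{12\,d\ln\Delta}\;|Q|\quad\text{for all }Q. \tag{4}$$

Call two sites adjacent if they lie on a common route. The sum is additive over the components of $Q$, so it suffices to treat connected $Q$. For independent uniform signs, Hoeffding's inequality shows that (4) fails for a given nonempty $Q$ with probability at most $2\Delta^{-6|Q|}\le\Delta^{-5|Q|}$.

This event is mutually independent of the events for all sets $Q'$ such that no route meets both $Q$ and $Q'$. Write $Q'\sim Q$ for the other connected sets. The routes meeting $Q$ contain at most $\Delta|Q|$ sites. Each site lies in at most $\Delta^{2j-2}$ connected sets of size $j$, as one sees by walking around a spanning tree. With $x_Q=\Delta^{-4|Q|}$ we get

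$$\sum_{Q'\sim Q}x_{Q'}\le\Delta|Q|\sum_{j\ge1}\Delta^{-2j-2}\le|Q|/6 .$$

Therefore $x_Q\prod_{Q'\sim Q}(1-x_{Q'})\ge x_Qe^{-|Q|/3}\ge\Delta^{-5|Q|}$, which is at least the failure probability. This is the hypothesis of the general Lovász Local Lemma [1], so some signs satisfy (4).

Now choose $D$ so large that

$$\sum_{j\ge1}\eta_j\le\delta/2,\qquad\text{where }\ \eta_j=\sqrt{\frac{24\ln(2^{j+1}\ell D)}{2^jD}} .$$

Put $\omega_j=b/(2^jD)$. Round all weights down to multiples of $\omega_h$, with $h$ so large that the total weight lost is at most $\delta b/2$. The result is a multiset of routes, each of weight $\omega_h$.

For $j=h,\dots,1$, apply (4), discard the negative routes and double the weight of the positive ones. As long as the accumulated error is at most $\delta b|Q|$, all loads are at most $2b$, so we may take $d=2^{j+1}D$. Round $j$ then changes $J(Q)$ by at most $\omega_j\sqrt{12d\ln(\ell d)}\,|Q|=\eta_jb|Q|$. The accumulated error therefore never exceeds $\delta b|Q|$. At the end every route has weight $b/D$ and every load is at most $2b$. ∎

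The next lemma uses the dichotomy behind the sunflower lemma of Erdős and Rado [6]. Its induction stops early because of Lemma 1(d), and this determines the exponent.

**Lemma 3.** *Let $U,X_1,\dots,X_r$ be disjoint. Let $\mathcal F$ consist of $N\ge1$ routes, each made of one site from each of these sets, with no two routes sharing their site in $U$. If $r\le2$, then $\mathcal F$ is Markovian. If $r\ge2$, it can be divided into at most $r^2N^{(r-2)/(r-1)}$ Markovian families.*

*Proof.* The cases $r\le2$ are in Lemma 1. Let $r\ge3$ and $\Delta=N^{(r-2)/(r-1)}$. While some site of $X_1\cup\dots\cup X_r$ lies on more than $\Delta$ remaining routes, remove those routes as one group.

All routes of a group contain the chosen site. By induction and Lemma 1(b), a group of $N_j>\Delta$ routes splits into at most

$$(r-1)^2N_j^{1-1/(r-2)}\le(r-1)^2N_j\,\Delta^{-1/(r-2)}$$

Markovian families. All the groups together need at most $(r-1)^2N\Delta^{-1/(r-2)}=(r-1)^2\Delta$ families.

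Each remaining route meets at most $r(\Delta-1)$ others. Greedy coloring divides these routes into at most $r\Delta$ families of disjoint routes, which are Markovian by Lemma 1(a). Finally, $(r-1)^2+r\le r^2$. ∎

**Theorem 2.** *For $\ell\ge3$ and $0<\varepsilon<1$ there is a constant $C=C(\ell,\varepsilon)$ with the following property. For every pattern $\mu$ of length $\ell$ on $n$ sites there are at most $Cn^{(\ell-3)/(\ell-2)}$ evaders, each moving on an acyclic graph, such that*

$$(1-\varepsilon)J_\mu(Q)\le\langle J\rangle(Q)\le J_\mu(Q)\quad\text{for all }Q.$$

*Proof.* The evaders are constructed in three steps.

*Step 1: Coloring the sites.* For $u\ne v$, let $c_{uv}$ be the total weight of the routes containing both sites. Color $V$ with $q=\lceil3\ell^2/\varepsilon\rceil$ colors so as to minimize the sum of $c_{uv}$ over pairs of equal color, as in [13]. Recoloring one site $v$ cannot decrease the sum. Hence the routes on which $v$ shares its color with another site have total weight at most

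$$\frac1q\sum_{u\ne v}c_{uv}\le\frac{\ell-1}{q}\,J_\mu(\{v\}).$$

From every route, delete all sites that share their color with another site of that route. Discard the empty routes and call the resulting weighting $\nu$. No route of $\nu$ repeats a color, and Eq. (3) gives

$$0\le J_\mu(Q)-J_\nu(Q)\le\frac{\ell(\ell-1)}qJ_\mu(Q)\le\frac\varepsilon3J_\mu(Q). \tag{5}$$

*Step 2: Giving each route an owner.* Let $p_v$ denote the loads of $\nu$. For each route, fix one of its sites of least load as its *owner*. For each $b=2^{-i}$, let $\nu_b$ be the part of $\nu$ whose owners have load in $(b/2,b]$. Let $p_{v,b}$ be the load of $v$ under $\nu_b$.

Treat each $\nu_b$ separately. Replace site $v$ by $m_{v,b}=\lceil p_{v,b}/b\rceil$ copies, and divide the weight of each route equally among all ways of choosing one copy of each of its sites. Every copy has load at most $b$. Apply Lemma 2 with $\delta=\varepsilon/(15\ell)$, and merge the copies again. Using the set of all copies of the sites in $Q$, we see that $J(Q)$ changes by at most $\delta\sum_{v\in Q}b\,m_{v,b}$.

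If $m_{v,b}>0$, then $v$ shares a route with an owner of load greater than $b/2$, and so $b<2p_v$. Since $b$ runs over powers of two,

$$\sum_bb\,m_{v,b}\le\sum_bp_{v,b}+\sum_{b<2p_v}b\le5p_v .$$

Let $\nu'$ be the sum of the new weightings. By Eq. (3),

$$|J_{\nu'}(Q)-J_\nu(Q)|\le5\delta\ell\,J_\nu(Q)=\frac\varepsilon3J_\nu(Q). \tag{6}$$

A site owns routes in only one part $\nu_b$. In that part it has a single copy, because its load is at most $b$. Thus every site owns at most $2D$ routes of $\nu'$.

*Step 3: Constructing the evaders.* Number the routes of each owner with distinct integers from $1$ to $2D$. The *type* of a route consists of its set of colors, the color of its owner, and its number. There are at most $2D\ell(q+1)^\ell$ types.

Routes of one type have distinct owners, so there are at most $n$ of them. They satisfy the hypothesis of Lemma 3 with $r\le\ell-1$, where $U$ is the color class of the owners. Hence the routes of $\nu'$ split into $O(n^{(\ell-3)/(\ell-2)})$ Markovian families.

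By (5) and (6), $(1-\varepsilon/3)^2J_\mu\le J_{\nu'}\le(1+\varepsilon/3)J_\mu$. Divide $\nu'$ by $1+\varepsilon/3$, so that its total weight $J_{\nu'}(V)$ becomes at most 1. Give the remaining probability to an evader who starts at $t$. The theorem follows because $(1-\varepsilon/3)^2/(1+\varepsilon/3)\ge1-\varepsilon$. ∎

## 4. The exponent is optimal

The hard patterns resemble the courier's. Divide $V$ into $m$ "hubs" $H$ and $N$ "private" sites $U$, and give each $u\in U$ a set $A_u$ of $r$ hubs. The *hub pattern* chooses $u$ uniformly and takes the route $A_u\cup\{u\}$.

An imitation is only asked to match probabilities of capture. Lemma 4 shows that it must nevertheless follow the routes themselves. Lemma 5 shows that an evader who passes a hub forgets which private site he is serving. Neither lemma restricts the order of the visits or the use of cycles.

**Lemma 4.** *Suppose that some evaders imitate a hub pattern with absolute error $\varepsilon$, and let $0<\theta\le1$. With probability at least $1-39\varepsilon/\theta$, the set $W$ contains exactly one private site $u$, and $|(W\cap H)\,\triangle\,A_u|<\theta r$.*

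*Proof.* Since $J_\mu(U)=1$, the set $W$ misses $U$ with probability at most $\varepsilon$.

For a partition $U=U_1\cup U_2$, the probability that $W$ meets both parts is $\langle J\rangle(U_1)+\langle J\rangle(U_2)-\langle J\rangle(U)$. This expression vanishes for $\mu$, so it is at most $3\varepsilon$. Averaging over a uniformly random partition gives $\Pr[|W\cap U|\ge2]\le6\varepsilon$.

For $X\subseteq H$, let $U_X=\{u:A_u\cap X\ne\emptyset\}$. The probability that $W$ meets exactly one of $X$ and $U_X$ is

$$2\langle J\rangle(X\cup U_X)-\langle J\rangle(X)-\langle J\rangle(U_X).$$

This also vanishes for $\mu$, so it is at most $4\varepsilon$.

Form $X$ by leaving out each hub independently with probability $z=2^{-1/r}$. Fix an outcome with $W\cap U=\{u\}$, and put $A=A_u$ and $B=W\cap H$. The probability over $X$ that $W$ meets exactly one of $X$ and $U_X$ is

$$z^{|A|}\big(1-z^{|B\setminus A|}\big)+z^{|B|}\big(1-z^{|A\setminus B|}\big).$$

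Suppose that $|A\triangle B|\ge\theta r$. If $|B\setminus A|\ge\theta r/2$, the first term is at least $\frac12(1-2^{-\theta/2})\ge\theta/8$. Otherwise $|A\setminus B|>\theta r/2$ and $|B|<r$, and the second term satisfies the same bound. Such outcomes therefore have probability at most $32\varepsilon/\theta$. Adding the three estimates proves the lemma. ∎

Fix a set $Z\subseteq H$, and consider a trajectory that first visits a private site at time $\tau$. Its *head* is the set of hubs visited up to and including the last visit to $Z$ before $\tau$. Its *tail* is the set of hubs visited from the first visit to $Z$ after $\tau$ onward. Each is empty if the required visit to $Z$ does not occur.

**Lemma 5.** *For each evader and each $Z$ there is a list of at most $2|Z|$ probability distributions on subsets of $H$ with the following property. Conditioned on any $u$ being the first private site visited, the head and the tail are each distributed as a mixture of the listed distributions and the point mass at $\emptyset$.*

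*Proof.* The first visit to $Z$ after $\tau$ is a stopping time. If it occurs at $z$, then by the strong Markov property the tail is distributed as the set of hubs visited by the chain started at $z$, whatever $u$ is. This gives one distribution for each $z$.

For the head, suppose that the last visit to $Z$ before $\tau$ is at $z$, and cut the trajectory there. The first piece $\gamma$ is a walk in $H$ ending at $z$. The second piece $\gamma'$ leads from $z$ to $u$, with its interior in $H\setminus Z$. Every such pair $(\gamma,\gamma')$ corresponds to exactly one trajectory up to time $\tau$. Its probability is $f(\gamma)g(\gamma')$, where $f(\gamma)$ is the probability that the chain begins with $\gamma$, and $g(\gamma')$ is the product of the transition probabilities along $\gamma'$. Given $z$ and $u$, the distribution of $\gamma$ is therefore proportional to $f$, and does not depend on $u$. This gives a second distribution for each $z$. ∎

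**Theorem 3.** *For every $\ell\ge4$ there is $c>0$ such that, for all large $n$, some pattern of length $\ell$ on $n$ sites cannot be imitated with absolute error $1/(200\ell)$ by fewer than*

$$c\,(n/\ln n)^{(\ell-3)/(\ell-2)}$$

*evaders. For $\ell=4$ the bound improves to $c\sqrt n$.*

*Proof.* We use a hub pattern with $r=\ell-1$. Put $\varepsilon=1/(200\ell)$ and $s=1+20\cdot2^rm$. Say that a collection of subsets of $H$ *produces* $u$ if $A_u$ is the union of two of its members, possibly equal.

*Claim.* If no collection of at most $s$ sets of size at most $r$ produces more than $K$ private sites, then every imitation with absolute error $\varepsilon$ has $k\ge N/(2K)$ evaders.

*Justification.* By Lemma 4 with $\theta=1/r$, we have $W=A_u\cup\{u\}$ for some $u$ with probability at least $4/5$. Take $Z=H$. In that event $A_u$ is the union of the head and the tail.

Call a set of at most $r$ hubs *popular* for an evader if it is empty, or if one of his distributions from Lemma 5 gives it probability at least $2^{-r}/10$. Each evader has at most $s$ popular sets. Given the evader and his first private site $u$, the head is an unpopular subset of $A_u$ with probability at most $1/10$, since $A_u$ has $2^r$ subsets. The same holds for the tail.

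Let $U^*$ consist of the sites that are produced by the popular sets of some single evader. Then $|U^*|\le kK$ and $\langle J\rangle(U^*)\ge4/5-1/5$. Hence

$$kK/N\ge J_\mu(U^*)\ge3/5-\varepsilon\ge1/2,$$

which proves the claim.

It remains to choose the sets $A_u$. Put $m=\lceil(n/\ln n)^{1/(r-1)}\rceil$ and $N=n-m$, and choose each $A_u$ independently and uniformly among the $r$-subsets of $H$. For a fixed collection, the number of sites produced is binomial with mean at most

$$Ns^2\Big/\binom mr=O(nm^{2-r})=O(m\ln n).$$

There are at most $(m+1)^{rs}=e^{O(m\ln n)}$ collections. A binomial variable reaches $K$ with probability at most $2^{-K}$ when $K$ is at least six times its mean. By a union bound, some choice of the sets satisfies the hypothesis of the claim with $K=O(m\ln n)$. Thus

$$k=\Omega\Big(\frac n{m\ln n}\Big)=\Omega\big((n/\ln n)^{(r-2)/(r-1)}\big).$$

For $\ell=4$, let $q=\lceil\sqrt n\rceil$ and let $H$ consist of three disjoint copies of $\mathbb Z_q$. Take as the sets $A_u$ any $N=n-3q$ distinct triples of the form $(x,y,x+y)$. Two such triples share at most one hub. If $A_u$ is a union of two sets, one of them has at least two elements and so determines $u$. We may therefore take $K=s=O(\sqrt n)$, which gives $k=\Omega(\sqrt n)$. ∎

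## 5. Long routes take $\Theta(n)$ evaders

The error allowed in Theorem 3 shrinks as the routes get longer. To keep it constant, we let the sets $A_u$ form an error-correcting code, so that a small part of a route identifies it. A long route is also likely to pass through a bounded random set of hubs, and Lemma 5 can be applied to that set alone.

**Theorem 4.** *Every pattern on $n$ sites is imitated with absolute error $\varepsilon$ by $\lceil n/\varepsilon^2\rceil$ deterministic evaders. Conversely, there is $c>0$ such that, for all large $n$, some pattern of length $\lceil\log_2n\rceil+1$ cannot be imitated with absolute error $1/2000$ by fewer than $cn$ evaders.*

*Proof.* For the first statement, sample $k=\lceil n/\varepsilon^2\rceil$ routes independently and give each its own evader, of weight $1/k$. By Hoeffding's inequality, the probability that some $Q$ has error greater than $\varepsilon$ is at most $2^{n+1}e^{-2k\varepsilon^2}<1$. The converse takes three steps.

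*Step 1: The pattern.* Put $r=\lceil\log_2n\rceil$, $q=2^{20}$ and $H=[r]\times[q]$. For large $n$ we have $r\ge20$ and $N=n-rq\ge n/2$.

A word in $[q]^r$ agrees in more than $r/10$ positions with at most $2^rq^{9r/10}$ words. The greedy (Gilbert–Varshamov) construction therefore gives at least $q^{r/10}/2^r=2^r\ge N$ words, any two of which agree in at most $r/10$ positions. View $N$ of them as subsets $A_u$ of $H$.

Say that $P\subseteq H$ *names* $u$ if $|P\cap A_u|>r/5$ and $|P\setminus A_u|\le r/10$. In that case $|P\cap A_{u'}|\le r/5$ for every $u'\ne u$, so a set names at most one site.

*Step 2: Choosing $Z$.* Consider an imitation with absolute error $1/2000$. By Lemma 4 with $\theta=1/10$, with probability at least $4/5$ the trajectory has exactly one private site $u$, visits more than $0.9r$ hubs of $A_u$, and visits fewer than $r/10$ other hubs. Fix such a trajectory. It visits more than $0.45r$ distinct hubs of $A_u$ after time $\tau$, or more than $0.45r$ before it.

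In the first case, let $T$ be the first $\lfloor r/5\rfloor$ distinct hubs of $A_u$ visited after $\tau$. If $Z$ meets $T$, the tail contains all the other hubs of $A_u$ visited after $\tau$. There are more than $r/4$ of these, so the tail names $u$. In the second case, define $T$ in the same way, reading the trajectory backward from $\tau$. If $Z$ meets $T$, then the head names $u$.

Let $Z$ consist of $20q$ independent uniform samples from $H$. It misses $T$ with probability at most $\exp(-20\lfloor r/5\rfloor/r)\le e^{-3}<1/10$. We can therefore fix $Z$, with $|Z|\le20q$, so that with probability at least $7/10$ the head or the tail names the first private site visited.

*Step 3: Counting.* Call $u$ *popular* for an evader if a set drawn from one of his distributions in Lemma 5 names $u$ with probability at least $1/20$. Each evader has at most $40q$ distributions, and hence at most $800q$ popular sites.

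Given the evader and an unpopular first private site $u$, the head or the tail names $u$ with probability at most $1/10$. Let $U^*$ be the set of sites that are popular for some evader. Then $\langle J\rangle(U^*)\ge7/10-1/10$, and so

$$800qk/N\ge J_\mu(U^*)\ge1/2 .$$

Thus $k\ge n/(3200q)$. ∎

## 6. Discussion

For routes with two sites, Step 1 of Theorem 2 gives an approximate form of the coloring argument of [8] that holds on every graph. Use $2^k$ colors and let each bit define a family as in Lemma 1(c). By the middle bound in Eq. (5), $k$ evaders achieve relative error $2^{1-k}$, whatever the chromatic number. Theorems 2 and 3 show that a number of evaders independent of $n$ remains sufficient at length 3 and fails at length 4.

Two features of the lower bound are necessary.

1. *Some sites must be much busier than others.* Suppose that all positive loads lie within a factor $\rho$ of each other. Lemma 2 with $\delta=\varepsilon/(3\rho\ell)$ and Eq. (3) give relative error $\varepsilon/3$, with every site on at most $2D$ routes. These routes split into at most $2D\ell$ families of disjoint routes. After rescaling as in Theorem 2, the number of evaders depends only on $\rho$, $\ell$ and $\varepsilon$.

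2. *The error in Theorem 3 must be $O(1/\ell)$.* Deleting a uniformly random site from each route with $\ell$ sites causes relative error at most $1/\ell$. At error $2/\ell$, the smaller exponent for length $\ell-1$ therefore applies.

Our upper bounds let the evaders use any edges and visit the sites of a route in any order, and we have not addressed the time needed to construct them. The lower bounds hold all the more when the evaders are confined to a given network. It remains to remove the factor $(\log n)^{(\ell-3)/(\ell-2)}$ between Theorems 2 and 3 for $\ell\ge5$, and to determine how the bounded number of evaders at length 3 depends on the error.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016. Lemma 5.1.1.

[2] N. Bansal, O. Svensson, and L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. In *FOCS*, 2019. arXiv:1905.01495.

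[3] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

[4] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182, 2026.

[5] F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. In *ICML*, 2021.

[6] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.

[7] A. Frieze and M. Molloy. Splitting an expander graph. *J. Algorithms*, 33, 1999.

[8] A. Gutfraind and K. Ahmadizadeh. Markovian network interdiction and the Four Color Theorem. arXiv:0911.4322, 2009.

[9] A. Gutfraind, A. Hagberg, and F. Pan. Optimal interdiction of unreactive Markovian evaders. In *CPAIOR*, 2009. arXiv:0903.0173.

[10] F. Harary, D. Hsu, and Z. Miller. The biparticity of a graph. *J. Graph Theory*, 1, 1977.

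[11] M. P. Johnson and A. Gutfraind. Evader interdiction and collateral damage. arXiv:1108.0894, 2011.

[12] S. Khanna, A. Putterman, and M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. In *ICALP*, 2024.

[13] L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1, 1966.
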